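# Recovery of the Network and the Payoff Parameters from One Equilibrium of a Large Network Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic games in which $N$ agents, who differ through an observed trait, interact over an unobserved network sampled from a graphon. We ask how many digits of a single Nash equilibrium give the network away. When all agents have the same link entropy, as in Erdős–Rényi and balanced block models, we prove a sharp threshold: the number of binary digits per action equals half the entropy of an agent's links. Above the threshold, one estimator returns every link and determines the unknown payoff parameters up to an exponentially small error. Below it, the equilibrium carries vanishing information about any given link, even if the parameters are known. For other graphons, we obtain upper and lower bounds that are both linear in $N$.

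## I. INTRODUCTION

In many social and engineered systems, actions are easy to record while the links between agents are not. A planner who wishes to intervene must then infer the agents' payoffs from their behavior. Identification with a known network is studied in [3], and estimation from partial network data in [4]. Building on graphon games [2], Al Taha and Parise [1] consider a planner who sees one equilibrium and the agents' labels, and who fits the equilibrium of the limiting game to these data. One of their motivations is that the links may be private. They also show that homogeneous parameters cannot be identified in this way when the limiting local aggregate is constant, as it is for Erdős–Rényi networks.

In that approach, the gap between the observed and the limiting equilibrium is treated as error. However, this gap is a deterministic function of the labels and the links. The objective of this paper is to determine the precision at which the network stops being hidden from such a planner. The planner has $N$ equations, $N(N-1)/2$ unknown links, and unknown real parameters.

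Suppose that each action is recorded to $bN$ binary digits. We define two constants $b_-\le b_+$ from the entropy of the graphon. First, we show that the network and the parameters can be recovered together if $b>b_+$. Second, we show that the network cannot be recovered if $b<b_-$. Third, when all agents have the same link entropy, the two constants coincide and the transition is all-or-nothing. The results require some observed heterogeneity among the agents, but it may be as small as $2^{-\sqrt N}$.

Existing methods for learning the network of a game use many equilibria [5], [6]. The works closest to ours recover one discrete vector from one very precise linear measurement [7], [8]. Applied to one agent at a time with known parameters, the union bound behind such results calls for twice as many digits as our threshold. It is also known that almost every graph is determined by its walk matrix [9], which lists the Taylor coefficients of the homogeneous equilibrium in the peer effect. All-or-nothing transitions are known in sparse regression [10].

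To gain the factor two, we count networks that agree with a given matrix up to a perturbation of given rank. Exponential bounds on the corank of random matrices appear in [11], [12]. We need an explicit exponent, arbitrary shifts and unequal link probabilities, so we prove the required bound. Its bilinear step is in the spirit of [13], [14] and uses the Hölder amplification of [15].

Section II recalls the model and Section III defines the estimator. Section IV contains the main result, which Section V applies to standard graphons. Auxiliary results are proved in the Appendix.

*Notation:* Logarithms are in base 2 and $h$ is the binary entropy function. We write $H$ for entropy, $I$ for mutual information, $\mathbb I$ for the identity matrix and $\mathbf 1$ for the vector of ones. A *network* is a symmetric 0-1 matrix with zero diagonal. For a matrix $R$, we denote by $R_i$ a row, by $R[A,B]$ a submatrix and by $\|R\|_F$ the Frobenius norm. The *numerical rank* $\operatorname{rk}_*R$ is the number of singular values that are at least $\tau:=2^{-\sqrt N}$. An event holds *whp* if its probability tends to one as $N\to\infty$.

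## II. RECAP ON SAMPLED NETWORK GAMES

### A. Sampled networks

Let $W:[0,1]^2\to[0,1]$ be a symmetric graphon. The labels $t=(t_1,\dots,t_N)$ are independent and uniform on $[0,1]$, and we leave them unsorted. Given $t$, the links $P_{ij}=P_{ji}$, $i<j$, are independent Bernoulli variables with means $W(t_i,t_j)$.

**Assumption 1 (Graphon).** There is a partition of $[0,1]$ into finitely many intervals such that $W$ is Lipschitz on each product of two of them. Moreover, $w\le W\le 1-w$ for some $w>0$.

### B. Linear quadratic games

Agent $i$ chooses $s_i\ge0$ to maximize
$$-\tfrac12s_i^2+\big(\eta_1+\eta_3a(t_i)+\eta_2z_i\big)s_i,\qquad z_i=\tfrac1NP_is .$$
The function $a:[0,1]\to[0,1]$ is known, while the true parameter $\bar\eta\in\Xi$ is not. We also write $a$ for the vector $[a(t_i)]_{i=1}^N$.

**Assumption 2 (Parameters).** The set $\Xi\subset(0,\infty)^3$ is compact, and $\eta_2\sup_x\int W(x,x')\,dx'<1$ on $\Xi$.

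Whp, the row sums of $\bar\eta_2P/N$ are then bounded by a fixed constant smaller than one. On this event, the unique Nash equilibrium solves
$$s=\bar\eta_1\mathbf 1+\bar\eta_3a+\tfrac{\bar\eta_2}{N}Ps\tag{1}$$
and $\|s\|_\infty=O(1)$. Off this event we set $s=0$.

**Assumption 3 (Heterogeneity).** The function $a$ may depend on $N$, and $a(t_1)$ has a density bounded by $2^{o(N)}$.

*Remark.* Both $a(x)=x$ and $a(x)=2^{-\sqrt N}x$ are allowed. In the second case, the limiting game is the homogeneous game of [1].

## III. THE JOINT ESTIMATION PROBLEM

Fix $b>0$ and let $\sigma:=2^{-\lceil bN\rceil}$. The planner knows $W$ and observes $t$ and the truncated actions $y_i:=\sigma\lfloor s_i/\sigma\rfloor$. The links of an agent with label $x$ have entropy about $Nh_W(x)$, where
$$h_W(x):=\int_0^1h(W(x,x'))\,dx'.$$
We define
$$b_+:=\frac12\sup_xh_W(x),\qquad b_-:=\sup_{S\subseteq[0,1],\,|S|>0}\frac1{2|S|}\iint_{S\times S}h(W).$$

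Given a partition of the agents into groups $V_1,\dots,V_K$ and a network $G$, let $q_{ik}$ be the fraction of $j\in V_k$ with $G_{ij}=1$. Let
$$\mathcal G(\bar h):=\Big\{G:\ \sum_k|V_k|\,h(q_{ik})\le\bar hN\ \text{ for all } i\Big\}.$$
Note that $\mathcal G(1)$ contains every network.

For $b>b_+$, set $\bar h:=\min\{1,b+b_+\}<2b$. We group the agents by label, using a fixed number of intervals that refine those of Assumption 1. If these intervals are short enough, Hoeffding's inequality gives $P\in\mathcal G(\bar h)$ whp. Our estimator is any minimizer of the best response residual,
$$(\hat P,\hat\eta)\in\arg\min_{G\in\mathcal G(\bar h),\ \eta\in\Xi}\ \big\|y-\eta_1\mathbf 1-\eta_3a-\tfrac{\eta_2}NGy\big\|_\infty .\tag{2}$$

## IV. ESTIMATION PROPERTIES

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold.*

1. *If $b>b_+$, then whp $\hat P=P$ and $\|\hat\eta-\bar\eta\|\le2^{-bN+o(N)}$.*
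2. *If $b<b_-$, then every estimator of $P$ based on $(y,t,\bar\eta)$ is wrong whp.*
3. *If $h_W$ is constant, then $b_-=b_+$, and for every $b<b_+$,*
$$\mathbb E\,\big|\mathbb P(P_{12}=1\mid y,t)-W(t_1,t_2)\big|\to0 .$$

*Proof.* 1) The pair $(P,\bar\eta)$ is feasible whp and has residual $O(\sigma)$. Hence $(\hat P,\hat\eta)$ has residual $O(\sigma)$, also when $y$ is replaced by $s$. Let $\kappa:=\hat\eta_3/\bar\eta_3$. Subtracting $\kappa$ times (1) eliminates $a$ and gives $\|(\hat P-\lambda P-\mu\mathbb I)s-\nu\mathbf 1\|_\infty=O(N\sigma)$, where
$$\lambda=\frac{\kappa\bar\eta_2}{\hat\eta_2},\qquad\mu=\frac{N(1-\kappa)}{\hat\eta_2},\qquad\nu=\frac{N(\kappa\bar\eta_1-\hat\eta_1)}{\hat\eta_2}.\tag{3}$$
Call $(G,\lambda,\mu,\nu)\in\mathcal G(\bar h)\times(\sigma\mathbb Z)^3$ a *candidate* if $1/C_0\le\lambda\le C_0$, $|\mu|,|\nu|\le N^2$ and
$$\|(G-\lambda P-\mu\mathbb I)s-\nu\mathbf 1\|_\infty\le N^2\sigma .\tag{4}$$
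For a constant $C_0\ge1$ depending on $\Xi$, rounding (3) turns the estimator into a candidate.

Take $\gamma$ from Lemma 8 and then $\delta$ from Lemma 7. There are $2^{O(N)}$ admissible triples $(\lambda,\mu,\nu)$. By Lemmas 5 and 6, whp the conditional expected number of candidates with $\operatorname{rk}_*(G-\lambda P-\mu\mathbb I)\ge\delta N$ is at most
$$2^{O(N)}\sum_{\delta N\le r\le N}2^{\bar hrN/2+3\epsilon N^2}\,2^{-brN+o(N^2)} .$$
This tends to zero if $3\epsilon<\delta(b-\bar h/2)$. Hence, whp, every candidate has numerical rank below $\delta N$. Lemma 7 gives $\|G-P\|_F\le\gamma N$. Lemma 8 then gives $G=P$ and $|\lambda-1|+|\mu|+|\nu|\le2^{-bN+o(N)}$. Solving (3) in turn for $\kappa$, $\hat\eta_2$ and $\hat\eta_1$ proves the claim.

2) Choose $S$ with $e_S:=\frac12\iint_{S\times S}h(W)>b|S|$, and let $T:=\{i:t_i\in S\}$. Reveal all links that do not lie inside $T$. The equations (1) of the agents outside $T$ then express their actions as a known function of $(s_i)_{i\in T}$. This function is $O(1)$-Lipschitz in the sup norm.

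Therefore, for typical labels, $y$ takes at most $2^{b|S|N^2+o(N^2)}$ values, and an estimator is correct on at most this many values of $P[T,T]$. By the law of large numbers, whp the realized value of $P[T,T]$ has conditional probability at most $2^{-e_SN^2+o(N^2)}$. The probability of success thus tends to zero.

3) We always have $b_-\le b_+$, and here $S=[0,1]$ gives equality. The idea is that $y$ keeps almost maximal entropy when a small fraction of the links is revealed.

Fix an integer $L$ with $b_L:=(1-1/L)b_+>b$, a residue $c$ modulo $L$, and $\epsilon\in(0,1/L)$. Write $P=P'+P''$, where $P'$ keeps the entries with $i+j\equiv c \pmod L$. Group the agents by short label intervals and by their residues modulo $L$. Then $P''\in\mathcal G(2b_L+\epsilon)$ whp.

Let $\mathcal L$ be the list of all $G\in\mathcal G(2b_L+\epsilon)$ for which $(G+P',\bar\eta)$ has residual at most $\sqrt N\sigma$ in (2). The list is a function of $(y,t,P')$. Whp, it contains $P''$ and its members satisfy $\|(G-P'')s\|_\infty\le N^2\sigma$.

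The nonzero singular values of the integer matrix $G-P''$ are at most $N$, and their product is at least one. Its rank, over $\mathbb Q$ or modulo any prime, is therefore at most $\operatorname{rk}_*(G-P'')+o(N)$. By Lemma 4, Lemma 5 and Markov's inequality, whp
$$|\mathcal L|\le\sum_{r\le N}2^{(b_L-b)rN+2\epsilon N^2}\le2^{(b_L-b+3\epsilon)N^2}.$$
Since $\epsilon$ is arbitrary, Fano's inequality gives $H(P\mid y,t,P')\le(b_L-b)N^2+o(N^2)$.

Now $H(P\mid t,P')=b_LN^2+o(N^2)$ and $y$ is a function of $(P,t)$, so
$$H(y\mid t,P')\ge bN^2-o(N^2).$$
On the other hand, $H(y\mid t)\le bN^2+O(N)$. Hence $I(P';y\mid t)=o(N^2)$. The links are independent given $t$, so summing over $c$ yields $\sum_{i<j}I(P_{ij};y\mid t)=o(N^2)$. All these terms are equal by symmetry, and Pinsker's inequality completes the proof. ∎

The proof of the first part applies to any observation with $\|y-s\|_\infty\le\sigma$, so the measurement errors may be adversarial. For constant $h_W$, the total number of digits at the threshold is $b_+N^2$, which to first order is the entropy of the network. The equilibrium is then an asymptotically optimal compression of the network.

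## V. EXAMPLES

### A. Erdős–Rényi networks

For $W\equiv c\in(0,1)$, the threshold is $h(c)N/2$ digits per agent. This equals $N/2$ for $c=1/2$ and about $0.234N$ for $c=0.1$.

With $a(x)=2^{-\sqrt N}x$, the limiting game is the counterexample in the proof of [1, Proposition 3]. Its equilibrium determines only $\eta_1/(1-c\eta_2)$. Above the threshold, one sampled equilibrium separates $\eta_1$ from $\eta_2$, with essentially as many correct digits as the data contain.

### B. Stochastic block models

Consider communities of sizes $\pi_k$ with link probabilities $Q_{kl}\in(0,1)$. Then
$$\tfrac12\sum_{k,l}\pi_k\pi_l\,h(Q_{kl})\le b_-\le b_+=\tfrac12\max_k\sum_l\pi_l\,h(Q_{kl}).$$
For $K$ equal communities with probabilities $q_{\rm in}$ and $q_{\rm out}$, the transition is all-or-nothing at
$$b=\frac{h(q_{\rm in})+(K-1)h(q_{\rm out})}{2K}.$$
For two equal communities with $Q_{11}=0.5$, $Q_{12}=0.2$ and $Q_{22}=0.3$, the function $h_W$ is not constant. Here recovery fails for $b<0.415$ and succeeds for $b>0.431$.

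## VI. CONCLUSIONS

One equilibrium recorded to $\Theta(N)$ digits per agent determines both the network and the payoff parameters. We found the exact constant when all agents have the same link entropy. The result is information theoretic: the precision is high, and we do not know how to solve (2) efficiently. We have not closed the gap between $b_-$ and $b_+$ for other graphons, and our proof does not cover the exactly homogeneous case $a\equiv0$.

## APPENDIX

### A. Auxiliary lemmas

Lemma 2 collects known results.

**Lemma 2.**

(i) *[16] For a nonzero polynomial of degree $d$ over $\mathbb F_p$, the expected order of vanishing at a uniformly random point is at most $d/p$.*

(ii) *(Macaulay; see [17].) Over an algebraically closed field, ternary forms of degree $d$ with no common projective zero generate an ideal containing all forms of degree $3d$.*

(iii) *[18, Lemma 3.1] The $N\times N$ matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(2N+1)r}$.*

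(iv) *[19] If a polynomial $g$ of degree at most three has a coefficient of modulus at least one, then $\{x\in[0,1]^3:|g(x)|\le\epsilon\}$ has volume $O(\epsilon^{1/3})$.*

**Lemma 3.** *Fix $\Lambda\ge2$ and $c,\delta>0$. The following holds for every large enough prime $p$, all $N\ge N_0(p)$ and $d\le N$. Let $f,g\ge0$ be functions on $\mathbb F_p^d$ of total mass at most one, each supported on a product of sets of size at most $\Lambda$, with $\|f\|_\infty\|g\|_\infty\le\Lambda^{-d-\delta N}$. Then, for every finite field $F\supseteq\mathbb F_p$, invertible $M\in F^{d\times d}$, $x_0,y_0\in F^d$ and $z\in F$,*
$$\sum_{x,y}f(x)g(y)\,1\{(x-x_0)^\top M(y-y_0)=z\}\le c .\tag{5}$$

*Proof.* Let $\chi(u):=e^{2\pi\mathrm iu/p}$, $\hat f(\xi):=\sum_xf(x)\chi(\xi^\top x)$ and $\theta:=\log p/\log\Lambda$. Let $k=4m$ be large in terms of $p$ and $\Lambda$, and set $1/\alpha:=1-\theta/k$. We claim that, for uniform $\xi$,
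$$\mathbb E_\xi|\hat f(\xi)|^k\le2^d\|f\|_\alpha^k\le2^d\|f\|_\infty^\theta .\tag{6}$$
The second inequality follows from $\|f\|_1\le1$.

Since $\alpha\le k$, Minkowski's inequality shows that $\ell^\alpha\to L^k$ operator norms multiply under tensor products. It therefore suffices to prove the first inequality for $d=1$ and complex $f$. As $k$ is even, replacing $f$ by $|f|$ does not decrease the left side, so we may take $f$ to be a probability vector. Jensen's inequality gives $\|f\|_\alpha^k\ge2^{-\theta H(f)}\ge1/p$. If $H(f)\le1/\theta$, then $2\|f\|_\alpha^k\ge1$ and the claim holds. On the compact set where $H(f)\ge1/\theta$, the values $|\hat f(\xi)|$ with $\xi\ne0$ are bounded away from one, because $p$ is prime. The left side is then at most $2/p$ for large $k$. This proves (6).

Let $\phi:F\to\mathbb F_p$ be a uniformly random linear functional, applied to matrices entrywise. The left side of (5) equals $\mathbb E_\phi S_\phi$, where
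$$S_\phi:=\sum_{x,y}f(x)g(y)\,\chi\big(\phi((x-x_0)^\top M(y-y_0)-z)\big).$$
Write $M=\sum_i\beta_iM_i$, where $(\beta_i)$ is a basis of $F$ and the $M_i$ have entries in $\mathbb F_p$. The polynomial $\det\sum_iT_iM_i$ is nonzero, since it does not vanish at $(\beta_i)$. At $(\phi(\beta_i))$ it vanishes to order at least the corank of $\phi(M)$. By Lemma 2(i), this corank is at most $\delta N/2$, except with probability $2/(\delta p)\le c/2$.

For such $\phi$, the matrix $[\chi(x^\top\phi(M)y)]_{x,y}$ has squared operator norm at most $p^{d+\delta N/2}$. Let $f_m$ be the convolution of $m$ copies of $f(x)$ and $m$ copies of $f(-x)$, and define $g_m$ likewise. Applying Hölder's inequality with exponent $2m$, first in $y$ and then in $x$, removes the phases that depend on one variable only and gives
$$|S_\phi|^{4m^2}\le\sum_{x}f_m(x)\,\big|\hat g(\phi(M)^\top x+\xi_0)\big|^{2m}\le p^{(d+\delta N/2)/2}\,\|f_m\|_2\|g_m\|_2,$$
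where $\xi_0=-\phi(M^\top x_0)$. By Parseval's identity and (6), $|S_\phi|^{8m^2}\le4^Np^{-\delta N/2}$. For large $p$, this tends to zero as $N\to\infty$. ∎

**Lemma 4.** *Fix $K$, $\bar h\in(0,1]$ and $\epsilon>0$. There is a prime $p$ such that, for large $N$, every partition into $K$ groups, every finite field $F\supseteq\mathbb F_p$, every $\Gamma\in F^{N\times N}$ and every $r$,*
$$\#\{G\in\mathcal G(\bar h):\operatorname{rank}_F(G-\Gamma)\le r\}\le2^{\bar hrN/2+\epsilon N^2}.$$

*Proof.* We choose constants in the order $\delta<1$, $L\ge\delta^{-3}$, $c$, and $p>2^L$. Constants implied by $O(\cdot)$ are absolute.

There are at most $(N+1)^{KN}$ tables $(q_{ik})$, so we may fix one. Let $G$ be uniform among the networks to be counted that have this table, and let $D:=G-\Gamma$. We bound $H(G)$.

For $j\in V_k$, define the code length $\ell_{ij}$ as $-\log q_{ik}$ if $G_{ij}=1$ and $-\log(1-q_{ik})$ otherwise. For every $i$,
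$$\tfrac1N\sum_j\ell_{ij}\le\bar h,\qquad\tfrac1N\sum_j\ell_{ij}^2\le3.\tag{7}$$

*Step 1: Random exposure.* Order the agents uniformly at random, independently of $G$. Let $\Pi_n$ list the first $n$ agents and let $\mathcal F_n:=(\Pi_n,G[\Pi_n,\Pi_n])$. Let $J$ and $J'$ be the next two batches of $L$ agents. Set
$$\xi:=(J,G[J,\Pi_n]),\qquad\xi':=(J',G[J',\Pi_n]),$$
$$u_n:=H(\xi\mid\mathcal F_n)=H(\xi'\mid\mathcal F_n),\qquad I_n:=I(\xi;\xi'\mid\mathcal F_n).$$
The chain rule gives $H(\mathcal F_{n+L})-H(\mathcal F_n)\le u_n+L^2$ and $I_n\le u_n-u_{n+L}+L^2$. Summing over $n\le N-2L$,
$$L\,H(G)\le\sum_nu_n+o(N^2),\qquad\sum_nI_n\le2L^2N.\tag{8}$$

*Step 2: Rank increments.* Take an offset $0\le g\le\sqrt N$, to be chosen below. The terms $n\le g$ contribute $o(N^2)$ to $\sum_n u_n$, so assume $n>g$. Let $Z:=D[\Pi_{n-g},\Pi_n]$ and $\rho_n:=\mathbb E\operatorname{rank}Z$.

Call $j\in J$ *old* if $D[j,\Pi_n]$ lies in the row space of $Z$. Call $l\in J'$ *old* if $D[\Pi_{n-g},l]$ lies in its column space. Let $\alpha_n$ and $\alpha_n'$ be the probabilities that a given member of $J$ and of $J'$, respectively, is not old.

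Adding the column of the $(n+1)$st agent to $Z$ raises the expected rank by $\alpha'_n$. Adding next the row of the same agent raises it by at least $\alpha_n$. Exchanging positions $n-g+1$ and $n+1$ in the order shows that the resulting expected rank is $\rho_{n+1}$. Thus $\alpha_n+\alpha'_n\le\rho_{n+1}-\rho_n$, and
$$\sum_n(\rho_n+n\alpha_n+n\alpha_n')\le\sum_n\big(n\rho_{n+1}-(n-1)\rho_n\big)\le Nr.\tag{9}$$

Call $(j,l)\in J\times J'$ *defective* if $j$ is old, but its row leaves the span of the rows $\Pi_{n-g}$ when column $l$ is added. If the rows are fixed and columns are added one at a time, this happens at most once. So, for each fixed value of $n-g$, the probabilities that a given pair is defective sum over $n$ to at most one. Averaging over $g$, we can choose $g$ such that
$$\sum_n\mathbb P(\text{some pair is defective})\le L^2\sqrt N.\tag{10}$$

*Step 3: Side information.* Call $i\in\Pi_n$ *unusual* if $\sum_{j\in J}\ell_{ij}>L(\bar h+\delta)$. By (7) and Chebyshev's inequality, this has probability $O(1/(L\delta^2))$. Given $J$, Kraft's inequality and the symmetry of $G$ leave at most $\Lambda:=2^{L(\bar h+\delta)}$ values of $G[J,i]$ for any other $i$.

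Let $\omega$ record:

- the batch $J$ and which of its members are old;
- the rows $G[j,\Pi_n]$ of the members that are not old;
- the unusual indices $i$ and their columns $G[J,i]$.

By (7), given $G$ and $j$, the code length $\sum_{i\in\Pi_n}\ell_{ji}$ has mean at most $\bar hn+O(1)$ and variance $O(N)$. The unusual columns cost $O(N/\delta^2)$ bits on average. Hence
$$H(\omega\mid\mathcal F_n)\le L\bar hn\alpha_n+O(\delta LN).\tag{11}$$
Define $\omega'$ in the same way from $J'$, and include also $G[J',\Pi_n\setminus\Pi_{n-g}]$. It satisfies (11) with $\alpha_n'$ in place of $\alpha_n$.

*Step 4: The old rows and columns.* Let $d:=\operatorname{rank}Z$. Select from $\mathcal F_n$ an invertible $d\times d$ submatrix $Z[A,B]$, and call its inverse $M$. Write $J=(j_k)$ and $J'=(l_k)$, and define vectors in $\mathbb F_p^d$ by
$$X:=\sum_{j_k\text{ old}}2^{k-1}G[j_k,B]^\top,\qquad Y:=\sum_{l_k\text{ old}}2^{k-1}G[A,l_k].$$
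An old row is determined by its entries on $B$, and $p>2^L$. Given $\mathcal F_n$, the pair $(\omega,X)$ therefore determines $\xi$. Likewise, $(\omega',Y)$ determines $\xi'$. Let $\imath:=-\log\mathbb P(X\mid\omega,\mathcal F_n)$ and $\imath':=-\log\mathbb P(Y\mid\omega',\mathcal F_n)$, evaluated at the realized values. Then
$$2u_n=H(\omega\mid\mathcal F_n)+H(\omega'\mid\mathcal F_n)+\mathbb E[\imath+\imath'].\tag{12}$$

If no pair is defective, bordering $Z$ by an old row $j$ and an old column $l$ preserves its rank. Thus $D_{jl}=D[j,B]\,M\,D[A,l]$. Taking the weighted sum of these identities gives
$$(X-x_0)^\top M(Y-y_0)\in\mathcal T,\tag{13}$$
where $x_0$, $y_0$ and the set $\mathcal T\subseteq F$ depend only on $(\mathcal F_n,\omega,\omega')$, and $|\mathcal T|\le4^L$.

Let $\mathcal B_n$ be the event that (13) holds and $\imath+\imath'\ge d\log\Lambda+3\delta LN$. We first bound its probability under the law that makes $\xi$ and $\xi'$ independent given $\mathcal F_n$. Condition on $(\mathcal F_n,\omega,\omega')$. Each coordinate of $X$ and $Y$ then takes at most $\Lambda$ values.

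Split the range of $\imath$ into $O(1/\delta)$ intervals of length at most $\delta LN$ and the tail $\imath\ge d\log\Lambda+2\delta LN$. On each piece, $\mathcal B_n$ confines $X$ and $Y$ to sets whose largest point masses have product at most $\Lambda^{-d}2^{-2\delta LN}\le\Lambda^{-d-\delta N}$. By Lemma 3, $\mathcal B_n$ has probability at most $c':=O(4^Lc/\delta)$ under this law.

Under the true law, the data processing inequality gives $\mathbb P(\mathcal B_n)\le(I_n+1)/\log(1/c')$. By (8), a small enough $c$ ensures $\sum_n\mathbb P(\mathcal B_n)\le\delta N$.

Finally, $X$ and $Y$ take at most $2^{LN}$ values, so $\mathbb E(\imath-LN)_+$ and $\mathbb E(\imath'-LN)_+$ are $O(1)$. Therefore
$$\mathbb E[\imath+\imath']\le L\bar h\rho_n+O(\delta LN)+2LN\,\mathbb P(\mathcal B_n\text{ or some pair is defective}).$$
Summing (12) and using (9)–(11) gives $2\sum_nu_n\le L\bar hNr+O(\delta LN^2)$. By (8), $H(G)\le\bar hrN/2+O(\delta N^2)$. ∎

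### B. Auxiliary lemmas for the proof of Theorem 1

Assumptions 1–3 are in force throughout.

Divide $[0,1]$ into $N^3$ equal cells. Whp, no label falls in a cell containing an endpoint of the intervals used in Assumption 1 or in the definition of the groups. Evaluating $W$ at cell midpoints when sampling $P$ changes the law of $(t,P)$ by $O(1/N)$ in total variation. We may therefore use this modified law when proving that an event holds whp. Let $\mathcal E$ record $P$ and the cells of the labels. Whp, $\mathcal E$ also determines the groups.

**Lemma 5.** *Under the modified law, on the event where (1) holds, the following bounds hold uniformly.*

(i) *For every matrix $R$ with $\operatorname{rk}_*R=r$ and every vector $v$,*
$$\mathbb P(\|Rs-v\|_\infty\le N^2\sigma\mid\mathcal E)\le2^{-brN+o(N^2)}.$$

(ii) *For every nonzero integer form $f$ of degree two or three and every $\epsilon>0$,*
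$$\mathbb P(|f(s)|\le\epsilon\mid\mathcal E)\le2^{o(N)}\epsilon^{1/3}.$$

*Proof.* Given $\mathcal E$, the $a(t_i)$ are independent with densities at most $2^{o(N)}$. By (1), $a$ is an invertible affine function of $s$ whose linear part has norm $O(1)$.

(i) The density of $s$ is thus at most $2^{o(N^2)}$. The event confines $s$ to a set of diameter $O(\sqrt N)$ with width at most $2N^3\sigma/\tau$ in $r$ orthogonal directions. This set has volume at most $2^{-brN+o(N^2)}$.

(ii) Write $f(s)=g(a)$. The form $f$ is obtained from the top degree part of $g$ by a linear substitution with bounded entries. Hence some top degree monomial of $g$ has a coefficient of modulus at least $N^{-O(1)}$. Condition on the variables absent from this monomial and apply Lemma 2(iv). ∎

**Lemma 6.** *Fix $\epsilon>0$. Whp, for every $r$, at most $2^{\bar hrN/2+3\epsilon N^2}$ networks $G\in\mathcal G(\bar h)$ satisfy $\operatorname{rk}_*(G-\lambda P-\mu\mathbb I)\le r$ for some real $|\lambda|,|\mu|\le N^2$.*

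*Proof.* Take $p$ from Lemma 4. We first show that, whp,
$$\operatorname{rank}(P-\zeta\mathbb I)\ge(1-\epsilon)N\quad\text{for all }\zeta\in\overline{\mathbb F}_p .\tag{14}$$
Conjugate eigenvalues have equal multiplicities. A value $\zeta$ violating (14) thus has degree at most $1/\epsilon$, which leaves boundedly many values. In a symmetric matrix, the rows of a row basis determine all other entries. Each value therefore violates (14) with probability at most $2^N(1-w)^{\epsilon N(\epsilon N-1)/2}$.

If $r>(1-4\epsilon)N$, the claim follows from Lemma 4 with rank bound $N$. Otherwise, fix $G,\lambda,\mu$ as in the statement. Let $j:=\lceil\epsilon N\rceil$, $d:=r+j$ and
$$R(\zeta):=\zeta_0G-\zeta_1P-\zeta_2\mathbb I .$$
Let $\Sigma$ be the set of points of the projective plane over $\overline{\mathbb F}_p$ at which $\operatorname{rank}R(\zeta)<d$.

*The set $\Sigma$ is nonempty.* Suppose not. By Lemma 2(ii), some $\binom{3d+2}2$ products of a monomial and a $d\times d$ minor of $R(\zeta)$ form a basis, modulo $p$, of the forms of degree $3d$. Their coefficient matrix has a nonzero integer determinant.

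Set $\zeta_0=1$ and expand these polynomials around the real point $(\lambda,\mu)$. This change of basis preserves the determinant, and all new coefficients are at most $N^{O(N)}$ in modulus. A coefficient of order at most $j/2$ is a combination of minors of $R(1,\lambda,\mu)$ of order at least $r+j/2$, so its modulus is at most $N^{O(N)}\tau^{j/2}$. There are at least $j^2/8$ monomials of order at most $j/2$. Hence
$$1\le N^{O(N^3)}\,\tau^{j^3/16},$$
which is false for large $N$ because $\tau=2^{-\sqrt N}$.

*The points of $\Sigma$ lie over a fixed field.* The minors of order $d+j-1$ vanish to order at least $j$ on $\Sigma$. By (14), they have no common zero on the line $\zeta_0=0$. Two generic combinations of them also have no common zero on this line, so they share no component. Bézout's theorem gives $|\Sigma|j^2\le N^2$. Since $\Sigma$ is invariant under the Frobenius map, its points have the form $(1,\zeta_1,\zeta_2)$ with coordinates in $F:=\mathbb F_{p^e}$, where $e:=\lceil\epsilon^{-2}\rceil!$.

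Thus $\operatorname{rank}_F(G-\zeta_1P-\zeta_2\mathbb I)\le r+\epsilon N$ for one of the boundedly many pairs $(\zeta_1,\zeta_2)\in F^2$. Apply Lemma 4 to each pair. ∎

**Lemma 7.** *For every $\gamma>0$ there is $\delta>0$ such that the following holds whp. If $G$ is a network and $\operatorname{rk}_*(G-\lambda P-\mu\mathbb I)\le\delta N$ for some $\lambda\in[1/C_0,C_0]$ and real $\mu$, then $\|G-P\|_F\le\gamma N$.*

*Proof.* Consider all $(G,G',\lambda,\mu)$, with $G,G'$ networks and $\lambda$ in this range, for which $R:=G-\lambda G'-\mu\mathbb I$ has $\operatorname{rk}_*R\le\delta N\le N/2$. At least half of the eigenvalues of $G-\lambda G'$ lie within one of $\mu$. Hence $\mu=O(\sqrt N)$ and $\|R\|_F=O(N)$.

Fix a small $\epsilon>0$. By Lemma 2(iii), the quadruples split into $(1/\epsilon)^{O(\delta N^2)}$ classes, within which $R$ varies by at most $\epsilon N$ in Frobenius norm and $\lambda$ by at most $1/(2C_0)$.

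Let $D:=G-G'$. Off the diagonal, $R_{ij}=1$ if $D_{ij}=1$, $R_{ij}=-\lambda$ if $D_{ij}=-1$, and $R_{ij}\in\{0,1-\lambda\}$ if $D_{ij}=0$. Within a class, values arising from different cases are at least $1/(2C_0)$ apart. So two matrices $D$ from one class differ in $O(\epsilon^2N^2)$ entries.

Let $\bar P:=\mathbb E[P\mid t]$. If $\delta$ is small in terms of $\epsilon$, Hoeffding's inequality for one representative per class shows that, whp,
$$\Big|\sum_{i,j}D_{ij}(P_{ij}-\bar P_{ij})\Big|=O(\epsilon N^2)$$
for all these $D$. When $G'=P$, every nonzero term of the sum is at most $-w$. Thus $\|G-P\|_F^2=O(\epsilon N^2/w)$, and it remains to take $\epsilon$ small. ∎

**Lemma 8.** *There is $\gamma>0$ such that, whp, every network $G$ and all reals $\lambda,\mu,\nu$ satisfying (4) and $\|G-P\|_F\le\gamma N$ also satisfy $G=P$ and $|\lambda-1|+|\mu|+|\nu|\le2^{-bN+o(N)}$.*

*Proof.* Whp, for any four agents, each of the 16 patterns of links to them is shown by at least $w^4N/2$ other agents. Choose $\gamma<w^4/10$ with $4(h(\gamma)+\gamma)<b/3$.

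Let $D:=G-P$, and let $S$ be the set of agents whose rows of $D$ have at most $\gamma N$ nonzero entries. Then $|S^c|\le\gamma N$. For distinct $i,j,k,l\in S$, consider the cubic form
$$f(x):=\det\big[\,D_nx,\ \ P_nx,\ \ x_n,\ \ 1\,\big]_{n\in\{i,j,k,l\}} .$$
By (4), at $x=s$ the first column is within $N^2\sigma$ of a combination of the others. Thus $|f(s)|\le N^4\sigma$. Given $P$, at most $N^42^{4(h(\gamma)+\gamma)N}$ forms can arise in this way. By Lemma 5(ii), whp none of the nonzero ones is this small at $s$. Hence $f\equiv0$.

Some other agent $m$ lies outside the supports of the four rows of $D$ and is linked to $l$ but not to $i,j,k$. The vanishing of the coefficient of $x_m$ in $f$ gives the polynomial identity
$$\big((D_i-D_j)x\big)(x_i-x_k)=\big((D_i-D_k)x\big)(x_i-x_j).$$
By unique factorization, $(D_i-D_k)x=c_i(x_i-x_k)$ with $c_i$ independent of $k\in S\setminus\{i\}$. Comparing coefficients of $x_k$ gives $D_{ik}=-c_i$ for all such $k$. Since $D_i$ is sparse, $c_i=0$.

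All rows indexed by $S$ therefore equal one vector $v$. If $v_m\ne0$, then $P_{im}$ has the same value for all $i\in S$. This is impossible, because $m$ has more than $\gamma N$ neighbors and more than $\gamma N$ non-neighbors. So these rows vanish. By symmetry, every other row is supported on $S^c$, and its agent then belongs to $S$. We conclude that $G=P$.

Now (4) reads $|(\lambda-1)P_is+\mu s_i+\nu|\le N^2\sigma$ for all $i$. The quadratic form $\det[P_ix,\ x_i,\ 1]_{i=1,2,3}$ is nonzero, since some other agent is linked to agent 1 but not to agents 2 and 3. By Lemma 5(ii), its modulus at $s$ is at least $2^{-o(N)}$ whp. Cramer's rule gives the stated bound. ∎
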